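# A short convergence proof for restarted inexact quasi-Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorems of Birgin, Krejić and Martínez for inexact quasi-Newton methods with a nonmonotone line search. The main result concerns continuously differentiable systems whose inverse Jacobians are uniformly bounded at the iterates. If the Jacobian approximations have weak bounded deterioration and are restarted at bounded intervals, the iterates converge to a solution and unit steps are eventually accepted. Convergence is superlinear if the forcing terms tend to zero. The proof needs no uniform or Lipschitz continuity, and it excludes the divergence to infinity that the original statement allows.

**Key words:** Nonlinear systems, inexact quasi-Newton methods, nonmonotone line search, bounded deterioration, global convergence.

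**AMS classification:** 65H10.

**Short title:** Restarted inexact quasi-Newton methods.

## 1 Introduction

Newton-type methods approach a solution of

$$F(x)=0 \tag{1}$$

through a sequence of linear models. Here $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable, with Jacobian $J$. Inexact Newton methods [2] save work by solving the linear model approximately, and quasi-Newton methods [3] by replacing $J(x_k)$ with a cheaper matrix $B_k$. When both devices are used, the direction $d_k$ is only asked to satisfy

$$\|B_kd_k+F(x_k)\|\le\theta\|F(x_k)\| \tag{2}$$

for a fixed $\theta\in[0,1)$.

The residual norm may increase along such a direction. Birgin, Krejić and Martínez [1] dealt with this by combining occasional Jacobian evaluations with a nonmonotone line search related to that of Li and Fukushima [6]. Their Theorem 1 concerns limit points. Their Theorem 2, the central result, treats restarted updates with weak bounded deterioration: when the inverse Jacobian is uniformly bounded, either the restart iterates go to infinity or the whole sequence converges to a solution. Their Theorem 3 gives the superlinear rate.

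The proof in [1] first shows that limit points are solutions, distinguishing two cases according to the steplengths. It then establishes three limits by a simultaneous induction, and obtains convergence of the sequence from the inverse function theorem and a lemma on isolated limit points. Acceptance of unit steps requires a further argument.

In this paper we prove the three theorems, with the same numbering, by reversing that order. We first show that the iterates converge, because their steps are summable. One Taylor estimate then shows that backtracking eventually stops, and this forces the limit to be a solution. The case distinction, the compactness argument and the lemma on isolated limit points all disappear, and the induction involves a single scalar sequence.

Several ingredients are known. Bounding steps by decreases of the residual norm is a device from the monotone theory of Eisenstat and Walker [4]. For nonmonotone searches, convergence of the iterates through summable steps appears in Morini, Porcelli and Toint [8]; see also [7]. The closest argument we know is that of Gonçalves and Oliveira [5, Theorems 4 and 5], for a different line search. They also use the decay of steplength times residual to control a Taylor remainder. However, they assume a Lipschitz Jacobian and a uniform bound on $\|B_k^{-1}\|$. No such bound is given in the setting of [1], where $B_k$ may be singular.

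The inspection of the last rejected steplength is standard and is used in [1], as is the propagation of estimates forward from a restart. Our contribution is the arrangement of these ideas, in particular the use of Lemma 2 below for both global and local convergence. None of the cited results is needed in the proofs.

Section 2 contains the algorithm, two lemmas and the theorem on limit points. Section 3 treats restarted updates and the rate of convergence. Section 4 closes with some comments.

## 2 Model algorithm and unit steps

Throughout, $F\in C^1(\mathbb R^n)$, the vector norm is arbitrary, and matrices carry the induced norm. Fix $\theta\in[0,1)$, $\sigma\in(0,1)$, $0<\tau_{\min}<\tau_{\max}<1$, a summable sequence of positive numbers $\eta_k$, and a starting point $x_0$. We write

$$f_k=\|F(x_k)\|,\qquad \beta=\sigma(1-\theta).$$

The notation $a_k=O(b_k)$ means that $\|a_k\|\le Cb_k$ for large $k$, and $a_k=o(b_k)$ means that $\|a_k\|\le\varepsilon_kb_k$ for large $k$, with $\varepsilon_k\to0$. Thus $b_k=0$ is allowed. Iteration $k$ of the method of [1] is as follows.

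**Algorithm 1.**

*Step 1.* Choose a direction $d_k\in\mathbb R^n$ and start with the trial value $\alpha=1$.

*Step 2.* As long as the test

$$\|F(x_k+\alpha d_k)\|\le(1-\beta\alpha)f_k+\eta_k \tag{3}$$

fails, reject $\alpha$ and replace it by a number in $[\tau_{\min}\alpha,\tau_{\max}\alpha]$.

*Step 3.* Call the accepted value $\alpha_k$, and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 2 terminates because $F$ is continuous and $\eta_k>0$. In what follows, $\{x_k\}$ is any sequence generated by Algorithm 1, and $s_k=x_{k+1}-x_k$.

**Lemma 1.** *The sequence $\{f_k\}$ converges, and $\sum_k\alpha_kf_k<\infty$.*

*Proof.* Put $g_k=f_k+\sum_{j\ge k}\eta_j\ge0$. By (3),

$$0\le\beta\alpha_kf_k\le g_k-g_{k+1}.$$

Hence $\{g_k\}$ converges and $\beta\sum_k\alpha_kf_k\le g_0$. Since $g_k-f_k\to0$, the sequence $\{f_k\}$ converges too. $\square$

The next lemma does not assume that the limit of the iterates is a solution.

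**Lemma 2.** *Let $S$ be an infinite set of indices along which $\{x_k\}$ converges and*

$$d_k=O(f_k),\qquad \|F(x_k)+J(x_k)d_k\|\le\theta f_k+o(f_k). \tag{4}$$

*Then $\alpha_k=1$ for all large $k\in S$, and the whole sequence $\{f_k\}$ tends to zero.*

*Proof.* All limits are taken along $S$. Let $t_k$ be the last value rejected at iteration $k$, or $t_k=1$ if none was rejected. In either case $0<t_k\le1$ and $t_k\le\alpha_k/\tau_{\min}$. Therefore $t_kd_k=O(\alpha_kf_k)$, which tends to zero by Lemma 1. Since $J$ is continuous at the limit of $x_k$,

$$r_k:=\int_0^1\big[J(x_k+ut_kd_k)-J(x_k)\big]\,t_kd_k\,du=o(t_kf_k).$$

Now

$$F(x_k+t_kd_k)=(1-t_k)F(x_k)+t_k\big[F(x_k)+J(x_k)d_k\big]+r_k,$$

so (4) gives

$$\|F(x_k+t_kd_k)\|\le f_k-(1-\theta)t_kf_k+o(t_kf_k).$$

As $\beta<1-\theta$, the value $t_k$ passes the test (3) for large $k\in S$. By the definition of $t_k$, nothing was rejected at those iterations, so $\alpha_k=1$.

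Consequently $f_k=\alpha_kf_k\to0$ along $S$. By Lemma 1, the whole sequence $\{f_k\}$ has the same limit. $\square$

**Theorem 1.** *Let $K_1$ be an infinite set of indices on which $\{d_k\}$ is bounded and*

$$\|F(x_k)+J(x_k)d_k\|\le\theta f_k .$$

*If $\{x_k\}_{k\in K_1}$ has a limit point, then $F(x_k)\to0$. In particular, every limit point of $\{x_k\}$ then solves (1).*

*Proof.* Take an infinite $S\subset K_1$ along which $\{x_k\}$ converges. If $\lim f_k$ were positive, the bounded directions would satisfy $d_k=O(f_k)$ along $S$, and Lemma 2 would give $\lim f_k=0$, a contradiction. The last assertion follows from the continuity of $F$. $\square$

## 3 Restarted bounded-deterioration updates

We now associate a matrix $B_k$ with each iteration and measure its error by

$$e_k=\|B_k-J(x_k)\|.$$

Following [1], the matrices have *weak bounded deterioration* if there are constants $c_1,c_2>0$ such that

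$$e_{k+1}\le c_1e_k+c_2\|s_k\|\quad\text{for all }k. \tag{5}$$

The constant $c_1$ may exceed one. Examples of such updates are given in [1, Section 3].

**Theorem 2.** *Suppose that:*

1. *$B_k=J(x_k)$ for all $k$ in an infinite set $K$ whose consecutive elements differ by at most $m$;*
2. *for every $k$, $J(x_k)$ is nonsingular and $\|J(x_k)^{-1}\|\le M$;*
3. *$d_k$ satisfies (2) whenever $B_k$ is nonsingular;*
4. *the matrices $B_k$ satisfy (5).*

*Then $\{x_k\}$ converges to a solution $x_*$ of (1), and $B_k\to J(x_*)$. For all large $k$, (2) holds and $\alpha_k=1$.*

*Proof.* If $e_k\le1/(2M)$, then every vector $v$ satisfies

$$\|v\|\le M\|J(x_k)v\|\le M\|B_kv\|+\tfrac12\|v\|,$$

so $B_k$ is nonsingular and $\|B_k^{-1}\|\le2M$. Then (2) holds, whence $\|B_kd_k\|\le2f_k$ and

$$\|d_k\|\le4Mf_k,\qquad \|s_k\|\le4M\alpha_kf_k. \tag{6}$$

Suppose that $e_k\to0$ along an infinite set $S$. By (6) and Lemma 1, $s_k\to0$ along $S$. By (5), $e_k\to0$ along $S+1=\{k+1:k\in S\}$. Since $e_k=0$ on $K$, it follows that $e_k\to0$ along each of $K,K+1,\dots,K+m-1$. These finitely many sets cover all large integers, so $e_k\to0$.

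Thus (2) and (6) hold for all large $k$, and Lemma 1 gives $\sum_k\|s_k\|<\infty$. Hence $x_k$ converges to some $x_*$, and $B_k\to J(x_*)$. Finally, for large $k$,

$$\|F(x_k)+J(x_k)d_k\|\le\theta f_k+e_k\|d_k\|\le\theta f_k+4Me_kf_k .$$

Lemma 2, applied to the whole sequence, shows that $\alpha_k=1$ for large $k$ and that $F(x_*)=0$. $\square$

**Theorem 3.** *In addition to the hypotheses of Theorem 2, suppose that*

$$\|B_kd_k+F(x_k)\|\le\theta_kf_k \tag{7}$$

*for large $k$, where $\theta_k\to0$. Then the convergence is superlinear: $x_{k+1}-x_*=o(\|x_k-x_*\|)$.*

*Proof.* Put $h_k=x_k-x_*$ and $J_*=J(x_*)$. Since $F(x_*)=0$, we have $F(x_k)=J_*h_k+o(\|h_k\|)$. Hence $f_k=O(\|h_k\|)$ and, by (6), $d_k=O(\|h_k\|)$. For large $k$ the step is a unit step, so $h_{k+1}=h_k+d_k$ and

$$J_*h_{k+1}=\big[J_*h_k-F(x_k)\big]+\big[F(x_k)+B_kd_k\big]+(J_*-B_k)d_k .$$

Each term on the right is $o(\|h_k\|)$: the first by differentiability, the second by (7), and the third because $B_k\to J_*$. Passing to the limit in $\|v\|\le M\|J(x_k)v\|$ gives $\|v\|\le M\|J_*v\|$ for every $v$. Therefore $h_{k+1}=o(\|h_k\|)$. $\square$

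**Remark.** Theorem 1 is equivalent to Theorem 1 of [1]. Theorems 2 and 3 contain their counterparts in [1], and differ from them as follows.

- The inverse Jacobian is bounded only at the iterates, and no rule is prescribed for $d_k$ when $B_k$ is singular.
- Uniform continuity of $F$ is not assumed. Nor do we use the Lipschitz or uniform continuity of $J$, which the proofs in [1] invoke.
- The alternative $\lim_{k\in K}\|x_k\|=\infty$ never occurs, so Theorem 3 needs no hypothesis to exclude it. Under the global bound on $\|J(x)^{-1}\|$ assumed in [1], this could also be deduced from Hadamard's global inverse function theorem (see [9]), which we do not use.
- Unit steps are eventually accepted even if the forcing terms do not tend to zero.

## 4 Conclusions

The convergence theory of [1] follows from one telescoping inequality and one Taylor estimate. The inequality makes $\alpha_k\|F(x_k)\|$ summable, whatever directions are chosen. Under the hypotheses of Theorem 2, this carries the accuracy of each restart through the iterations that follow it, and so makes the steps summable.

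The same summability makes any last rejected trial step small enough for the linear model to be accurate, so rejections must cease. Once $\alpha_k=1$, the summable quantity is the residual norm itself, and the limit is a solution.

## References

[1] E. G. Birgin, N. Krejić and J. M. Martínez, *Globally convergent inexact quasi-Newton methods for solving nonlinear systems*, Numerical Algorithms 32 (2003), pp. 249–260. Theorem numbers and comparisons refer to the version of November 11, 2002.

[2] R. S. Dembo, S. C. Eisenstat and T. Steihaug, *Inexact Newton methods*, SIAM Journal on Numerical Analysis 19 (1982), pp. 400–408.

[3] J. E. Dennis Jr. and R. B. Schnabel, *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*, Prentice-Hall, Englewood Cliffs, 1983.

[4] S. C. Eisenstat and H. F. Walker, *Globally convergent inexact Newton methods*, SIAM Journal on Optimization 4 (1994), pp. 393–422.

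[5] M. L. N. Gonçalves and F. R. Oliveira, *On the global convergent of an inexact quasi-Newton conditional gradient method for constrained nonlinear systems*, arXiv:1806.01669 (2018).

[6] D.-H. Li and M. Fukushima, *A derivative-free line search and global convergence of Broyden-like method for nonlinear equations*, Optimization Methods and Software 13 (2000), pp. 181–201.

[7] L. Marini, B. Morini and M. Porcelli, *Quasi-Newton methods for constrained nonlinear systems: complexity analysis and applications*, Computational Optimization and Applications 71 (2018), pp. 147–170.

[8] B. Morini, M. Porcelli and Ph. L. Toint, *Approximate norm descent methods for constrained nonlinear systems*, Mathematics of Computation 87 (2018), pp. 1327–1351.

[9] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.
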